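# On the Minimax Sample Complexity of the Finite-Horizon Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al Makdah and Pasqualetti learn the Kalman filter in their data-driven LQG controller by regressing the state on past inputs and outputs, using $N$ experiments of length $T$ with white Gaussian inputs. With $n$ states, $m$ inputs and $p$ outputs, their normalized squared spectral error at time $T$ has order $(n+mT+pT)/N$. We determine how far this can be improved, uniformly over the systems they allow, stable or not. Once $N$ exceeds a polynomial in $n,m,p$ that involves neither $T$ nor the system, the minimax error has order $(n+m/T+p\min\{n,T\})/N$. We also find the mean-square rate in this regime. If instead $n\to\infty$ with the other parameters fixed and $N\ge mT+p(T+1)$, their formula is asymptotically minimax, constant included. For $T\ge2$ the two limits do not commute: the optimal mean-square constant is $p(T+1)+mT$ in one order and $p(T+1)+m(1+\frac12+\dots+\frac1T)$ in the other. A related example gives a lower bound for linear controllers in finite-horizon LQG control.

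## I. Introduction

We study the plant

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),\tag{1}$$

with $n$ states, $m$ inputs and $p$ outputs. Let $\mathcal S$ be the set of parameters $\theta=(A,B,C,Q_w,R_v,\Sigma_0)$ that meet the assumptions placed on the plant in [1]:

- **(A1)** The vectors $x(0)$, $w(t)$, $v(t)$ are independent centered Gaussians with covariances $\Sigma_0\succ0$, $Q_w\succeq0$, $R_v\succ0$.
- **(A2)** $(A,B)$ and $(A,Q_w^{1/2})$ are controllable, and $(A,C)$ is observable.

The LQG controller applies the LQR gain to the Kalman estimate of the state. Al Makdah and Pasqualetti [1] compute both from experiments in which the state is recorded. Their bounds decay as $N^{-1/2}$ but deteriorate with the length $T$ of the experiments, a dependence that they leave for further study. For the filter, we ask how much of this deterioration is unavoidable.

**Related work.** Upper bounds for learning Kalman filters are known from outputs [2], from a simulator [3], and from data that include state samples [4]. Their constants depend on the system. Ye et al. [5] show that online state estimation from outputs alone has linear regret. Lee et al. [6] give local lower bounds on the LQG cost from input-output data, matched asymptotically by certainty equivalence. Those bounds apply beyond a sample size that depends on the instance. Tu, Frostig and Soltanolkotabi [7] find sharp rates for regression over many trajectories without assuming stability. They study a one-step regression, whereas a filter accumulates model errors over the horizon.

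The closest comparison of the two approaches below is by Karlsson et al. [8]. They prove that fitting a time-varying Gaussian model to intermediate states improves on direct regression, and they note that the argument does not readily extend to time-invariant models. Direct and indirect predictive control are compared in [9]. We know of no earlier matching bounds for the filter that are uniform over $\mathcal S$ and $T$.

Our proofs borrow several ideas. The projection identity (9) is a first-order analogue of the Rao–Blackwell argument in [8]. Gaussian priors yield exact minimax risks for least squares in [10]. We also use the classical Hamiltonian form of the estimation equations [11], Cwikel's device of splitting an operator into parts controlled in different norms [12], and Assouad's method [13].

**Contributions of the paper.** We prove lower bounds for all estimators of the time-$T$ filter, in spectral and mean-square error. Certainty equivalence matches them up to universal constants once $N$ exceeds a polynomial in the dimensions. In spectral error, the term $mT$ of [1] then improves to $m/T$, while $pT$ cannot be improved until $T$ exceeds $n$. We also construct systems with many states on which no estimator improves asymptotically on [1]. Finally, the term $p\min\{n,T\}$ persists in the finite-horizon LQG cost of linear controllers, even when only $C$ is unknown.

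**Organization of the paper.** Section II defines the risks, Section III states the results, and Section IV concludes. The Appendix contains the proofs.

**Notation.** Throughout, $n,m,p,T\ge1$ and

$$d=n+m+p,\qquad K=mT+p(T+1),\qquad h_T=\sum_{i=1}^T\frac1i.$$

The constants $c,c_0,c_1>0$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, are universal. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|$ when either matrix norm may be used. Also, $\langle M,M'\rangle=\operatorname{tr}M^\top M'$ and $\operatorname{sym}M=(M+M^\top)/2$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

## II. Problem formulation and preliminary results

**Assumption 2.1 (Experiments).** The data are $N$ independent trajectories of (1). Each records $u(0),\dots,u(T-1)$ and $x(t),y(t)$ for $0\le t\le T$. The inputs are independent $\mathcal N(0,I_m)$ vectors, independent of the noise and the initial state. □

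Any positive definite input covariance reduces to this case by a change of coordinates.

Let $z\in\mathbb R^K$ stack the inputs and outputs of one trajectory, and let $\Sigma_z$ be its covariance. The Kalman filter at time $T$ is the matrix $L$ with $Lz=\mathbb E[x(T)\mid z]$. Its error covariance $\Sigma_e$ is positive definite, because $\Sigma_0,R_v\succ0$ and $[A\;\,Q_w^{1/2}]$ has full row rank.

An estimator $\hat L$ is any measurable, possibly randomized, function of the data. Define

$$\mathcal E=\Sigma_e^{-1/2}(\hat L-L)\Sigma_z^{1/2},\qquad \ell_2=\|\mathcal E\|_2^2,\qquad \ell_F=\tfrac1n\|\mathcal E\|_F^2 .$$

For $\bullet\in\{2,F\}$, the minimax risk is

$$R_\bullet=\inf\Big\{\epsilon\ge0:\ \text{some estimator has }\sup_{\theta\in\mathcal S}\mathbb P_\theta(\ell_\bullet>\epsilon)\le\tfrac1{10}\Big\}.$$

**Remark 1 (Meaning of the losses).** On a fresh trajectory, $x(T)-\hat Lz$ has covariance $\Sigma_e^{1/2}(I+\mathcal E\mathcal E^\top)\Sigma_e^{1/2}$. Thus $\ell_2$ is the relative excess variance in the worst direction, and $\ell_F$ is its average over whitened directions. Moreover,

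$$\|\hat L-L\|_2\le\|\Sigma_e^{1/2}\|_2\,\|\Sigma_z^{-1/2}\|_2\sqrt{\ell_2}.$$

The bound in [1, Theorem 3.2] has this form, with $\ell_2$ replaced by a multiple of $(n+K)/N$. □

The direct formula of [1] is $L^{\rm D}=X_TZ^\dagger$, where $X_T$ and $Z$ collect the samples of $x(T)$ and $z$ as columns. Let $N\ge K$. Since the Kalman error is independent of $z$, the normalized error of $L^{\rm D}$ has, for every system, the law of $\mathcal E_n^{\rm D}$, where

$$\mathcal E^{\rm D}_j=W(\bar Z\bar Z^\top)^{-1/2}\tag{2}$$

and $W\in\mathbb R^{j\times K}$, $\bar Z\in\mathbb R^{K\times N}$ are independent standard Gaussian matrices. For $N$ above a large multiple of $K$, its losses therefore have orders $(n+K)/N$ and $K/N$. Any improvement requires a different estimator.

## III. Minimax bounds for the data-driven Kalman filter

The two rates are

$$r_2=n+\frac mT+p\min\{n,T\},$$

$$r_F=\frac mT+m\log\Big(1+\min\Big\{T,\frac nm\Big\}\Big)+\min\{pT,\;n+p\}.$$

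**Theorem 3.1 (Lower bounds).** For all $N\ge1$, $R_2\ge c\min\{1,r_2/N\}$. For all $N\ge np$, $R_F\ge c\,r_F/N$. □

Appendix B contains the proof. The term $p\min\{n,T\}$ comes from stable systems in which one random number travels along a delay line and is weakly sensed at every position. Recovering that number requires learning all the sensor gains. Some of the other terms use unstable systems.

For the upper bound, fit $[A\;B]$ and $C$ by least squares over all recorded times. Estimate $Q_w$ and $R_v$ by the mean outer products of the residuals, and $\Sigma_0$ by that of the initial states. Let $L^{\rm CE}$ be the time-$T$ Kalman filter of the fitted model, or zero if it is undefined.

**Theorem 3.2 (Matching upper bounds).** Let $\theta\in\mathcal S$, $\delta\in(0,1)$, $\nu=\log(e/\delta)$ and $N\ge c_0d(d+\nu)$. With probability at least $1-\delta$, the estimator $L^{\rm CE}$ satisfies

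$$\sqrt{\ell_2}\le c_1\sqrt{\frac{r_2+\nu}N}+c_1\frac{n(d+\nu)}N,$$

$$\sqrt{\ell_F}\le\sqrt{\frac\kappa N}+c_1\sqrt{\frac\nu{nN}}+c_1\frac{n(d+\nu)}N,$$

where $\kappa=\min\{c_1r_F,\ p(T+1)+mh_T\}$. □

Appendix C contains the proof. Since $r_2\ge n$ and $r_F\ge1$, the two theorems give, after enlarging $c_0$,

$$R_2\asymp\frac{r_2}N\quad\text{for }N\ge c_0nd^2,\qquad R_F\asymp\frac{r_F}N\quad\text{for }N\ge c_0n^2d^2.\tag{3}$$

Neither the constants nor the thresholds involve the horizon, a stability margin, or a noise level. When $m,p\asymp n\le T$, the theorems also show that order $n^2/\epsilon$ experiments are necessary and sufficient for $\ell_2\le\epsilon$, for every $\epsilon$ below a universal constant.

Inputs and outputs behave differently. By time invariance, the response to an input at a given lag is observed repeatedly, which replaces $T$ by $h_T$. The output weights have no such repetition in the worst case, but they are constrained by a recurrence of order $2n$.

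**Example 1 (A second-order plant).** The examples in [1] have $n=2$, $m=p=1$ and $T=50$. By (2), the direct formula has $\mathbb E\ell_F=101/(N-102)$ for $N>102$. By (11) and (13) below, the leading term of $\ell_F$ for $L^{\rm CE}$ has mean at most $10.02/N$ for every system of these dimensions. □

The next result shows that some threshold on $N$ is necessary for the mean-square rate in (3).

**Theorem 3.3 (Optimality of the direct formula with many states).**

(i) Let $N\ge K$ and $j=n-K-NT\ge1$. For every estimator, every $\rho\ge0$, and both norms,

$$\sup_{\theta\in\mathcal S}\mathbb P_\theta(\|\mathcal E\|>\rho)\ge\mathbb P(\|\mathcal E_j^{\rm D}\|>\rho).$$

(ii) Fix $m,p,T$ and $N\ge K$. For both losses, the ratio of $R_\bullet$ to the $0.9$-quantile of the loss of $L^{\rm D}$ tends to one as $n\to\infty$.

(iii) Fix $m,p,T$. Then

$$\lim_{N\to\infty}\lim_{n\to\infty}NR_F=p(T+1)+mT,\qquad \lim_{n\to\infty}\lim_{N\to\infty}NR_F=p(T+1)+mh_T,$$

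where the last inner limit is read as either an upper or a lower limit. □

Appendix D contains the proof. The example spends about $NT$ states on a transient that makes every transition but the last uninformative about the filter. The transient then disappears, so it does not increase the Kalman error.

We close with control. Consider the finite-horizon cost

$$J=\mathbb E\Big[\sum_{t=0}^Tx(t)^\top Q_xx(t)+\sum_{t=0}^{T-1}|u(t)|^2\Big].$$

Let $J^*$ be its minimum over causal output feedback. This problem is well posed without (A2), which we do not impose here.

**Theorem 3.4 (Finite-horizon LQG cost).** Let $n\ge2$, $m=1$ and $N\ge1$. There are a weight $Q_x$ and a finite family of stable systems satisfying (A1), differing only in $C$, with the following property. For every method that maps the data to a causal linear controller, some member of the family gives

$$\frac{J-J^*}{J^*}\ge c\min\Big\{1,\frac{p\min\{n,T\}}N\Big\}$$

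with probability at least $1/5$. □

Appendix E contains the proof. The LQR gains are known exactly in this family, so the loss is due entirely to the filter.

## IV. Conclusion

The direct Kalman filter of [1] is asymptotically optimal as the number of states grows with $N\ge K$ and the other parameters fixed. When $N$ exceeds a polynomial in the dimensions, the optimal rates are (3), and they remain bounded as the horizon grows. We have not determined the risk for all intermediate $N$, and we do not claim that the thresholds in (3) are the smallest possible. The results do not address the infinite-horizon LQR and LQG gains.

## Appendix

Auxiliary notation is local to each subsection unless a reference is given.

### A. Technical lemmas

We use the following standard facts.

- **(F1)** Let $\hat S$ be the mean outer product of $N$ independent standard Gaussian vectors. Then $\operatorname{Var}\langle M,\hat S\rangle=2\|\operatorname{sym}M\|_F^2/N$. If $\|M\|_F\le1$ and $1\le k\le N$, then $|\langle M,\hat S-I\rangle|\lesssim\sqrt{k/N}$ with probability at least $1-2e^{-k}$ [14].
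- **(F2)** The unit sphere of $\mathbb R^k$ has a $1/4$-net of at most $9^k$ points. Maximizing a seminorm, or the modulus of a bilinear or quadratic form, over such nets loses at most a factor of two [14].
- **(F3)** A locally Lipschitz function $f$ of a standard Gaussian vector satisfies $\|f-\mathbb Ef\|_{L^k}\lesssim\sqrt k\,\||\nabla f|\|_{L^k}$ for $k\ge1$ [15].
- **(F4)** If $Y$ is a centered Gaussian matrix and $M$ is fixed, then $\mathbb P(\|Y+M\|>\rho)\ge\mathbb P(\|Y\|>\rho)$ [16].

Let $\mathcal S^+$ be the set of all parameters with $Q_w,R_v,\Sigma_0\succ0$, whether or not (A2) holds.

**Lemma A.1 (Removing (A2)).** For every estimator and every $\rho$, the supremum of $\mathbb P_\theta(\|\mathcal E\|>\rho)$ over $\mathcal S$ is at least its supremum over $\mathcal S^+$.

*Proof.* On $\mathcal S^+$, the density of the data and the matrices $L,\Sigma_e,\Sigma_z$ are continuous in $\theta$. By Fatou's lemma the probability is lower semicontinuous. The set $\mathcal S\cap\mathcal S^+$ is dense in $\mathcal S^+$. ∎

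A *register* is a noiseless system $s(t+1)=A_ss(t)+B_su(t)$, $y(t)=C_ss(t)$, with a centered, possibly degenerate, Gaussian initial state. Writing $\phi(t)=(s(t),u(t))$, we require $\phi(T-1)$ to be almost surely a linear function of the register's input-output vector $z$. For $N$ independent runs, set

$$M=\operatorname{Cov}\phi(T-1),\qquad\hat\Gamma=\sum_{i=1}^N\sum_{t<T}\phi^i(t)\phi^i(t)^\top .$$

**Lemma A.2 (Unknown dynamics).** Take a register with $n-j$ states, where $j\ge1$, and an independent standard Gaussian matrix $W$ with $j$ rows. For every estimator, $\beta>0$ and $\rho\ge0$,

$$\sup_{\theta\in\mathcal S}\mathbb P_\theta(\|\mathcal E\|>\rho)\ge\mathbb P\big(\|W(\beta I+\hat\Gamma)^{-1/2}M^{1/2}\|>\rho\big).$$

*Proof.* Add independent $\mathcal N(0,\varepsilon I)$ noise to the initial state, the updates and the outputs of the register. Append $j$ states

$$q(t+1)=\Theta\phi(t)+w_q(t),$$

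with $q(0)$ and $w_q(t)$ standard Gaussian. The resulting system lies in $\mathcal S^+$. Give $\Theta$ independent $\mathcal N(0,1/\beta)$ entries.

Write $\mathbb E[\phi(T-1)\mid z]=F\Sigma_z^{-1/2}z$, with error covariance $\Pi$. None of $F,\Pi,\Sigma_z$ depends on $\Theta$. As $\varepsilon\to0$, the register property gives $\Pi\to0$ and $FF^\top\to M$. The noisy Gram matrix $\hat\Gamma_\varepsilon$ converges in law to $\hat\Gamma$.

Let $S$ select the coordinates $q$. Then $SL\Sigma_z^{1/2}=\Theta F$ and $S\Sigma_eS^\top=I+\Theta\Pi\Theta^\top$. Multiplying $\mathcal E$ on the left by $S\Sigma_e^{1/2}$ gives

$$\|\mathcal E\|\ge\|S\hat L\Sigma_z^{1/2}-\Theta F\|\,\big/\,\|I+\Theta\Pi\Theta^\top\|_2^{1/2}.$$

Given the data, the rows of $\Theta$ are independent Gaussians with covariance $(\beta I+\hat\Gamma_\varepsilon)^{-1}$. By (F4), for any $a>1$ the prior average of $\mathbb P_\theta(\|\mathcal E\|>\rho)$ is at least

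$$\mathbb P\big(\|W(\beta I+\hat\Gamma_\varepsilon)^{-1/2}(FF^\top)^{1/2}\|>a\rho\big)-\mathbb P\big(\|I+\Theta\Pi\Theta^\top\|_2>a^2\big).$$

Apply Lemma A.1, let $\varepsilon\to0$, and then let $a\downarrow1$. ∎

Define $\mathcal F(H)=(I+H^\top H)^{-1}H^\top$. For independent standard Gaussian $\gamma$ and $v$, this is the regression matrix of $\gamma$ on $H\gamma+v$.

**Lemma A.3 (Unknown sensors).** Let $H$ range over a $D$-dimensional space of matrices. Suppose that data laws $P_H^\varepsilon$ and target matrices $L_H^\varepsilon$ satisfy, as $\varepsilon\to0$,

$$\mathrm{KL}(P_H^\varepsilon\,\|\,P_{H'}^\varepsilon)\to\tfrac N2\|H-H'\|_F^2,\qquad L_H^\varepsilon\to\mathcal F(H).$$

There is a finite set of matrices such that, for all small $\varepsilon$, every estimator satisfies

$$\|\hat L-L_H^\varepsilon\|_F^2\ge\min\{1,D/N\}/384$$

with probability at least $1/5$ for some $H$ in the set.

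*Proof.* Take an orthonormal basis $E_1,\dots,E_D$. For $\sigma\in\{\pm1\}^D$, let $H_\sigma=\alpha\sum_i\sigma_iE_i$, where $\alpha^2=1/(16\max\{N,D\})$. Then $\|H_\sigma\|_2\le1/4$. On this ball, the map

$$\mathcal F(H)-H^\top=\sum_{i\ge1}(-H^\top H)^iH^\top$$

has Frobenius Lipschitz constant at most $\sum_{i\ge1}(2i+1)16^{-i}<1/4$. For small $\varepsilon$, targets whose indices differ in $k$ signs are therefore at distance at least $\alpha\sqrt k$.

Neighboring laws have limiting divergence $2N\alpha^2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/3$ for small $\varepsilon$. For uniform $\sigma$, any decoder thus misses each sign with probability at least $1/3$. It follows that it misses at least $D/6$ signs with probability at least $1/5$.

Decode by the target nearest to $\hat L$. On that event, the triangle inequality gives squared error at least $\alpha^2D/24$. ∎

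### B. Proof of Theorem 3.1

*(i) A sensed delay line.* Choose $k,l\ge1$ with $kl\le n$ and $l\le T$. Split the first $kl$ states into $l$ blocks of size $k$. Let $P$ shift these blocks cyclically and fix the other states. Set

$$A=(1-\varepsilon)P,\quad B=0,\quad C=[C_0\ \cdots\ C_{l-1}\ \ 0],$$

$$Q_w=\varepsilon I,\quad R_v=I,\quad\Sigma_0=\operatorname{blkdiag}(I_k,\varepsilon I).$$

For $0<\varepsilon<1$ we have $\Sigma_e\preceq\operatorname{Cov}x(T)\preceq I$ and $\Sigma_z\succeq I$. Hence $\|\mathcal E\|\ge\|\hat L-L\|$.

At $\varepsilon=0$, the stacked output is $H\gamma+v$, where $\gamma$ is the first block of $x(0)$ and $H$ stacks $C_{t\bmod l}$ for $0\le t\le T$. These matrices form a space of dimension $pkl$. The divergence between two data laws is $\frac N2\sum_t\mathbb E|(C-C')x(t)|^2$, which tends to $\frac N2\|H-H'\|_F^2$.

Apply Lemmas A.3 and A.1 to the submatrix of $L$ that maps the outputs to the block holding $\gamma$ at time $T$. For $(k,l)=(1,\min\{n,T\})$ this submatrix is a row, so its two norms agree. This choice and $(k,l)=(n,1)$ give

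$$R_2\gtrsim\min\{1,p\min\{n,T\}/N\},\qquad R_F\gtrsim p/N\quad\text{if }N\ge np.\tag{4}$$

*(ii) A register.* Let $P_l$ be the cyclic shift on $\mathbb R^l$. Choose $\lambda>0$ and nonnegative integers $m'\le m$, $l\le T-1$, $b\le p(T+1)$. Define

$$s_i(t+1)=\lambda P_ls_i(t)+e_1u_i(t),\qquad s_i(0)=0,\qquad1\le i\le m',$$

$$s_0(t+1)=\lambda P_b^{\,p}s_0(t),\qquad s_0(0)\sim\mathcal N(0,I_b),\qquad y_k(t)=e_1^\top P_b^{k-1}s_0(t).$$

Empty blocks are omitted, and $y=0$ if $b=0$. Since $y_k(t)=\lambda^te_1^\top P_b^{pt+k-1}s_0(0)$, the outputs reveal $s_0(0)$. This is therefore a register with $m'l+b$ states.

The matrices $M$ and $\Gamma=\sum_{t<T}\operatorname{Cov}\phi(t)$ are diagonal and positive definite. Let $\Lambda=\Gamma^{-1}M$. Its entries for $u$ equal $1/T$, and its entries for $s_0$ tend to one as $\lambda\to\infty$.

A coordinate of $s_i(t)$, $i\ge1$, has variance $\sum\lambda^{2a}$, summed over $0\le a<t$ in one residue class modulo $l$. Let $a_*$ be the largest member of that class with $a_*\le T-2$. The dominant term $\lambda^{2a_*}$ occurs once in $M$ and $T-1-a_*$ times in $\Gamma$. The entries of $\Lambda$ for $s_i$ thus tend to $1,\frac12,\dots,\frac1l$ in some order, and

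$$\operatorname{tr}\Lambda\to m/T+m'h_l+b.\tag{5}$$

*(iii) The resulting risk.* Let $j=n-m'l-b\ge1$. Choose $\beta$ with $\beta I\preceq\Gamma$, and let $\Psi=\Gamma^{-1/2}(\beta I+\hat\Gamma)\Gamma^{-1/2}$. Then $\mathbb E\Psi\preceq2NI$. Given $\hat\Gamma$, the squared Frobenius norm of the matrix in Lemma A.2 has mean

$$j\operatorname{tr}(\Lambda\Psi^{-1})\ge j\,\frac{(\operatorname{tr}\Lambda)^2}{\operatorname{tr}(\Lambda\Psi)}\ge\frac{j\operatorname{tr}\Lambda}{20N}.$$

The first step is Cauchy–Schwarz. The second holds with probability at least $0.9$ by Markov's inequality.

The second moment of a nonnegative Gaussian quadratic form is at most three times its squared mean. By Paley–Zygmund, the form exceeds a tenth of its mean with probability at least $0.27$. The same argument applies to a single column of the matrix. Since $0.9\cdot0.27>0.1$,

$$R_F\ge\frac{j\operatorname{tr}\Lambda}{200\,nN},\qquad R_2\ge\frac{j\|\Lambda\|_2}{200\,N}.\tag{6}$$

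*(iv) Choice of dimensions.* The empty register gives $R_2\ge R_F\gtrsim m/(TN)$. Together with (4), this settles $n=1$. For $n\ge2$, put $n'=\lfloor n/2\rfloor$ and apply (5) and (6) three times.

- With $m'=0$ and $b=1$, we get $R_2\gtrsim n/N$.
- With $m'=0$ and $b=\min\{pT,n'\}$, we get $R_F\gtrsim\min\{pT,n\}/N$.
- For $T\ge2$, take $b=0$, $m'=\min\{m,n'\}$ and $l=\min\{T-1,\lfloor n'/m'\rfloor\}$. We get $R_F\gtrsim m'h_l/N$.

In the last case, $m'h_l\gtrsim m\log(1+\min\{T,n/m\})$. Indeed, if $m\le n'$ then $l\gtrsim\min\{T,n/m\}$, and otherwise $m'\gtrsim n\ge m\log(1+n/m)$. For $T=1$, the logarithmic term is at most $m/T$.

Every term of $r_2$ and $r_F$ is now covered, since $\min\{pT,n+p\}\le p+\min\{pT,n\}$. ∎

### C. Proof of Theorem 3.2

We linearize the error in coordinates where the remainder does not depend on the system. We then bound the input and output parts of the linear term.

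*(i) Noise coordinates.* The fit consists of three regressions: $x(0)$ on no regressor, $x(t+1)$ on $(x(t),u(t))$, and $y(t)$ on $x(t)$. We suppress the index of the regression, and $\sum'$ denotes a sum over regressions and their times.

In each regression, let $\tau$ be the number of times, $\phi(t)$ the regressor, and $\Gamma=\sum_t\operatorname{Cov}\phi(t)\succ0$. Write its noise as $F\xi(t)$, with $F$ of full column rank and $\xi(t)$ standard Gaussian. This allows singular $Q_w$.

Stack the inputs and all the $\xi(t)$ in the order $x(0),v(0),u(0),w(0),v(1),\dots$ to form a standard Gaussian vector $\omega$. Write $J_u\omega$ for the stacked inputs, and define $J_t,H_t$ by

$$\xi(t)=J_t\omega,\qquad\Gamma^{-1/2}\phi(t)=H_t\omega,\qquad\text{so that}\quad\sum_tH_tH_t^\top=I.\tag{7}$$

Given one pair of matrices $(\Delta,V)$ for each regression, define

$$\mathcal D(\Delta)={\sum}'J_t^\top\Delta H_t,\qquad\mathcal V(V)={\sum}'J_t^\top VJ_t.$$

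The matrix $\mathcal V$ is block diagonal, and by causality $\mathcal D$ is strictly block lower triangular. By (7), the map $\mathcal D$ is a Frobenius isometry.

Perturb the coefficient matrices by $F\Delta\Gamma^{-1/2}$, and replace the noise covariances by $F(I+V)F^\top$ with $V$ symmetric. Continue to compute $\omega$ from the trajectory using the true parameters. Under the perturbed model, $(I-\mathcal D)\omega\sim\mathcal N(0,I+\mathcal V)$. Thus $\omega$ has precision matrix

$$I+E=(I-\mathcal D)^\top(I+\mathcal V)^{-1}(I-\mathcal D).$$

Let $x^\circ,y^\circ$ be the state and stacked output with the true response to the inputs subtracted, and let $\Sigma_\circ=\operatorname{Cov}y^\circ$ under the true model. Define

$$G\omega=\Sigma_e^{-1/2}(x(T)-Lz),\qquad O_y\omega=\Sigma_\circ^{-1/2}y^\circ,\qquad O_z=\begin{bmatrix}J_u\\O_y\end{bmatrix}.$$

The rows of $G$ and $O_z$ together are orthonormal. The vector $O_z\omega$ is a whitening of $z$. After an orthogonal change of the columns of $\mathcal E$, we may therefore write $\Sigma_e^{-1/2}(\hat L-L)z=\mathcal EO_z\omega$.

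Complete $O_z$ to an orthogonal matrix with rows $P$, so that $G=GP^\top P$. Gaussian conditioning shows that the filter of the perturbed model has

$$\mathcal E=-GP^\top(I+PEP^\top)^{-1}PEO_z^\top .$$

Consequently, if $\|\mathcal D\|_2+\|\mathcal V\|_2\le1/10$,

$$\big\|\mathcal E-G(\mathcal D+\mathcal D^\top+\mathcal V)O_z^\top\big\|_2\lesssim\|\mathcal D\|_2^2+\|\mathcal V\|_2^2.\tag{8}$$

*(ii) Linearization of the fit.* Let $\Omega=[\omega^1\cdots\omega^N]$ and $\tilde S=\Omega\Omega^\top/N-I$. For each regression, put

$$\Xi=\sum_tJ_t\tilde SH_t^\top,\qquad\Psi=\sum_tH_t\tilde SH_t^\top,\qquad\Upsilon=\frac1\tau\sum_tJ_t\tilde SJ_t^\top.$$

Since $J_tH_t^\top=0$, the fitted model is the perturbation with

$$\Delta=\Xi(I+\Psi)^{-1},\qquad V=\Upsilon-\tau^{-1}\Xi(I+\Psi)^{-1}\Xi^\top.$$

For unit vectors $a,b$, each of $a^\top\Xi b$, $b^\top\Psi b$ and $a^\top\Upsilon a$ equals $\langle M,\tilde S\rangle$ with $\|M\|_F\le1$. For the first this follows from (7). For the other two, $M$ is positive semidefinite with trace one.

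By (F1) and (F2), with probability at least $1-\delta/2$ all the matrices $\Xi,\Psi,\Upsilon$ have spectral norm $O(\eta)$, where $\eta^2=(d+\nu)/N$. Each $\Delta$ has at most $n$ rows or at most $n$ columns. The isometry then gives

$$\|\mathcal D(\Delta)\|_2\lesssim\sqrt n\,\eta,\qquad\|\mathcal D(\Delta-\Xi)\|_2\lesssim\sqrt n\,\eta^2.$$

Also, $\|\mathcal V(V)\|_2\lesssim\eta$ and $\|\mathcal V(V-\Upsilon)\|_2\lesssim\eta^2$.

Let $\mathcal T$ be the sum of three mutually orthogonal spaces: the range of $\mathcal D$, its transpose, and the range of $\mathcal V$. Its dimension is at most $4d^2$. The orthogonal projector $\mathcal P$ onto $\mathcal T$ commutes with transposition, and

$$\mathcal P\tilde S=\mathcal D(\Xi)+\mathcal D(\Xi)^\top+\mathcal V(\Upsilon).$$

For large $c_0$, (8) applies and yields

$$\|\mathcal E-X/\sqrt N\|_2\lesssim n\eta^2,\qquad X=[X_u\ \ X_y]=\sqrt N\,G(\mathcal P\tilde S)O_z^\top.\tag{9}$$

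The matrix $X$ is centered. By (F1) and $GO_z^\top=0$,

$$\operatorname{Var}\langle M,X\rangle=2\|\mathcal P\operatorname{sym}(G^\top MO_z)\|_F^2\le\|M\|_F^2.\tag{10}$$

Similarly, (F1) and the strict triangularity of $\mathcal D$ show that all entries of the matrices $\sqrt N\,\Xi$ are uncorrelated and have unit variance.

*(iii) The input part.* We claim that every unit vector $a\in\mathbb R^n$ satisfies

$$\mathbb E|X_u^\top a|^2\le\min\{mh_T,\ m/T+n\},\tag{11}$$

$$\mathbb E|X_u^\top a|^2\lesssim m/T+m\log(1+n/m).\tag{12}$$

Because $J_u\mathcal D=0$ and $\mathcal VJ_u^\top=0$, we have $X_u=\sqrt NG\mathcal D(\Xi)J_u^\top$. Hence $\mathbb E|X_u^\top a|^2$ is the sum, over regressions and noise coordinates $k$, of

$$\Big\|\sum_t(J_tG^\top a)_k\,H_tJ_u^\top\Big\|_F^2.$$

Since $|G^\top a|=1$, it suffices to prove the two bounds for $\|Y\|_F^2$, where $Y=\sum_tg_tH_tJ_u^\top$ in one regression and $\sum_tg_t^2=1$.

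The vectors $x(t)$ and $u(t)$ are independent, so $\Gamma$ is block diagonal. The rows of $Y$ for the regressor $u(t)$, if present, contribute $m/T$. The $n$ rows for $x(t)$ contribute at most $n$, by Cauchy–Schwarz and (7).

Let $t_*$ be the last time of the regression. By time invariance, the block of $H_tJ_u^\top$ that multiplies $u(r)$ is a matrix $f_{t-r}$ depending only on the lag. The lags that can give a nonzero block are $t_*+1-i$ for $1\le i\le T$, and the $i$th occurs $i$ times. Put $\Phi_i=\sqrt i\,f_{t_*+1-i}$ and $\Phi=[\Phi_1\cdots\Phi_T]$. Then (7) gives $\|\Phi\|_2\le1$. With $\bar g_k=g_{t_*+1-k}$,

$$Y=\Phi(\mathcal K^\top\otimes I_m),\qquad\mathcal K_{ri}=\bar g_{i-r}/\sqrt i\quad(0\le r<i\le T),$$

and the other entries of $\mathcal K$ are zero. Since $\|\mathcal K\|_F^2\le h_T$, this proves (11), which implies (12) when $n\le m$.

For $n>m$, put $\mu=1+n/m$. Split $\mathcal K=\mathcal K_1+\mathcal K_2$, where $\mathcal K_1$ keeps the entries with $i<\mu(i-r)$. Then

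$$\|\mathcal K_1\|_F^2\le\sum_k\bar g_k^2\sum_{k\le i<\mu k}\frac1i\le1+\log\mu.$$

In $\mathcal K_2$, column $i$ has at most $i/\mu$ nonzero entries. Row $r$ has at most $r/(\mu-1)$, all with $i>r$. By Cauchy–Schwarz, every absolute row or column sum is at most $(\mu-1)^{-1/2}$. Therefore $\|\mathcal K_2\|_2^2\le m/n$.

The state rows of $\Phi$ have spectral norm at most one and Frobenius norm at most $\sqrt n$. Their contribution to $\|Y\|_F^2$ is thus at most $\big(\sqrt{m(1+\log\mu)}+\sqrt m\big)^2$. This proves (12).

*(iv) The output part.* We claim that

$$\mathbb E|X_y^\top a|^2\le\min\{p(T+1),\ 2n(p+1)\},\qquad\mathbb E\|X_y\|_F^2\le9n(n+p).\tag{13}$$

Let $L^y=\operatorname{Cov}(x^\circ(T),y^\circ)\Sigma_\circ^{-1}$ be the output block of $L$. It is a rational function of the parameters, smooth near $\theta$. The output block of $\mathcal E$ is $\Sigma_e^{-1/2}(\hat L^y-L^y)\Sigma_\circ^{1/2}$, and by (8), $X_y$ is a directional derivative of this block.

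Fix $b=\Sigma_e^{-1/2}a$. Then $X_y^\top a$ lies in a deterministic subspace whose dimension is the rank of the Jacobian of $\theta\mapsto L^y(\theta)^\top b$. By (10), $\mathbb E|X_y^\top a|^2$ is at most this rank, which is at most $p(T+1)$.

For the other rank bound, write $L^{y\top}b=(l_0,\dots,l_T)$ and $e=b^\top x^\circ(T)-\sum_tl_t^\top y^\circ(t)$. Define

$$\lambda_T=b-C^\top l_T,\qquad\lambda_t=A^\top\lambda_{t+1}-C^\top l_t,\qquad\mu_t=\mathbb E[x^\circ(t)e].$$

Substituting the dynamics gives

$$e=\lambda_0^\top x(0)+\sum_{t<T}\lambda_{t+1}^\top w(t)-\sum_{t\le T}l_t^\top v(t).$$

Hence $\mu_{t+1}=A\mu_t+Q_w\lambda_{t+1}$. The orthogonality relation $\mathbb E[y^\circ(t)e]=0$ gives $l_t=R_v^{-1}C\mu_t$.

If $A$ is invertible, then $\lambda_{t+1}=A^{-\top}(\lambda_t+C^\top R_v^{-1}C\mu_t)$. So $(\mu_t,\lambda_t)$ follows a time-invariant linear system of order $2n$. When $T\ge2n$, Cayley–Hamilton expresses $(l_0,\dots,l_T)$ as a polynomial function of $l_0,\dots,l_{2n-1}$ and the $2n$ coefficients of a characteristic polynomial. These $2n(p+1)$ quantities are smooth in $\theta$, so the rank is at most $2n(p+1)$. When $T<2n$, this bound is immediate.

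We have proved the rank bound on the open subset of $\mathcal S^+$ where $A$ is invertible. The minors of the Jacobian are continuous, so it extends to all of $\mathcal S$.

For the second bound in (13), the columns of $\Xi$ that multiply $u(t)$ do not enter $X_y$, because $J_uO_y^\top=0$ and $J_uG^\top=0$. At most $n(n+p)$ entries remain. The terms of $X_y$ containing $\mathcal D$ and $\mathcal D^\top$ therefore each have mean squared Frobenius norm at most $n(n+p)$.

For a noise of dimension $k$, we have $N\,\mathbb E\Upsilon^2=\frac{k+1}\tau I\preceq(n+p)I$. Thus $N\,\mathbb E\|G\mathcal V(\Upsilon)\|_F^2\le n(n+p)$ as well. The triangle inequality completes the proof of (13).

Combining (11)–(13), we obtain

$$\sup_{|a|=1}\mathbb E|X^\top a|^2\lesssim r_2,\qquad\mathbb E\|X\|_F^2\le n\kappa.\tag{14}$$

*(v) Concentration.* Let $\zeta=\sup\{\|H\Omega\|_F:H\in\mathcal T,\ \|H\|_F\le1\}$. For fixed $H$, the quantity $\|H\Omega\|_F$ is $1$-Lipschitz in $\Omega$ and has mean at most $\sqrt N$. By (F2), (F3) and a union bound,

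$$\|\zeta\|_{L^k}\lesssim\sqrt N+d+\sqrt k\lesssim\sqrt N\qquad(1\le k\le N).$$

The gradient of $\langle M,X\rangle$ in $\Omega$ is $2N^{-1/2}\big(\mathcal P\operatorname{sym}(G^\top MO_z)\big)\Omega$. Hence, if $f$ is $1$-Lipschitz in the Frobenius norm, the gradient of $f(X)$ has norm at most $2\zeta/\sqrt N$. By (F3) and Markov's inequality,

$$f(X)\le\mathbb Ef(X)+O(\sqrt k)$$

with probability at least $1-e^{-k}$.

Apply this to $\|X\|_F$ with $k=\nu+1$. Apply it also to $|X^\top a|$ with $k=3n+\nu+1$, for each $a$ in a $1/4$-net. By (14), with probability at least $1-\delta/2$,

$$\|X\|_F\le\sqrt{n\kappa}+O(\sqrt\nu),\qquad\|X\|_2\lesssim\sqrt{r_2+\nu}.$$

Insert these bounds into (9). The remainder has $n$ rows, so its Frobenius norm is at most $\sqrt n$ times its spectral norm. ∎

### D. Proof of Theorem 3.3

Call the register of Appendix B *full* when $m'=m$, $l=T-1$ and $b=p(T+1)$. It has $K-m$ states, and $\phi(T-1)$ has a nonsingular $K\times K$ covariance $M_0$.

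*(i)* Add to the full register $T-1$ blocks of $N$ states each. The first block initially holds an independent standard Gaussian vector, and the others hold zero. At each step the vector advances one block, and after the last block it is discarded. The added states vanish at time $T-1$, so we still have a register.

Place the added coordinates last, so that $M=\operatorname{blkdiag}(M_0,0)$. The $NT$ regressors form the matrix

$$\begin{bmatrix}\Phi_{\rm early}&M_0^{1/2}\bar Z\\U&0\end{bmatrix},$$

where the last $N$ columns correspond to time $T-1$ and $\bar Z$ is as in (2). The matrix $U$ is square and block diagonal, with the same $N\times N$ Gaussian matrix in every block. It is almost surely invertible.

By a Schur complement, the leading block of $\hat\Gamma^{-1}$ is $(M_0^{1/2}\bar Z\bar Z^\top M_0^{1/2})^{-1}$. Hence

$$M^{1/2}\hat\Gamma^{-1}M^{1/2}=\operatorname{blkdiag}\big((\bar Z\bar Z^\top)^{-1},0\big).$$

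Let $\beta\to0$ in Lemma A.2. This proves the claim with $n-(K-m)-N(T-1)\ge j$ rows. Deleting rows increases neither norm.

*(ii)* By (i) and (2), $nR_F$ lies between the $0.9$-quantiles of $\|\mathcal E_j^{\rm D}\|_F^2$ and $\|\mathcal E_n^{\rm D}\|_F^2$. The same holds for $R_2$ with the spectral norm.

As $n\to\infty$, we have $W^\top W/n\to I_K$ for both row counts. After division by $n$, the squared norms converge in law to $\operatorname{tr}(\bar Z\bar Z^\top)^{-1}$ and $\|(\bar Z\bar Z^\top)^{-1}\|_2$, respectively. Each limit is a positive variable divided by the independent chi-square variable $\|\bar Z\|_F^2$. Its distribution function is therefore continuous and strictly increasing on $(0,\infty)$, and the two quantiles have the same positive limit.

*(iii)* The first identity follows from (ii), because $N\operatorname{tr}(\bar Z\bar Z^\top)^{-1}\to K$ in probability.

For the second, put $\kappa_*=p(T+1)+mh_T$. Theorem 3.2 gives

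$$\limsup_{N\to\infty}NR_F\le\big(\sqrt{\kappa_*}+O(n^{-1/2})\big)^2.$$

Conversely, apply Lemma A.2 to the full register, now with $j=n-K+m$. Since $\hat\Gamma/N\to\Gamma$, the squared Frobenius norm in that lemma, multiplied by $N$, converges in law to $\|W\Lambda^{1/2}\|_F^2$. This variable has mean $j\operatorname{tr}\Lambda$ and variance at most $2j(\operatorname{tr}\Lambda)^2$. By Chebyshev's inequality,

$$\liminf_{N\to\infty}NR_F\ge\frac jn\Big(1-\frac2{\sqrt j}\Big)\operatorname{tr}\Lambda.$$

By (5), $\operatorname{tr}\Lambda\to\kappa_*$ as $\lambda\to\infty$. Finally, let $n\to\infty$. ∎

### E. Proof of Theorem 3.4

Let $l=\min\{n-1,T\}$, and take

$$A=\sum_{i=1}^le_{i+1}e_i^\top,\quad B=e_{l+1},\quad C=[C_0\ \cdots\ C_{l-1}\ \ 0],\quad Q_x=e_{l+1}e_{l+1}^\top,$$

with $C_t\in\mathbb R^p$, $Q_w=\varepsilon I$, $R_v=I$ and $\Sigma_0=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$. The matrix $A$ is nilpotent. The input affects neither $y$ nor $x_l$, and

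$$J=(T+1)\varepsilon+\sum_{t<T}\mathbb E\Big[\tfrac12x_l(t)^2+2\big(u(t)+\tfrac12x_l(t)\big)^2\Big].$$

The optimal input is therefore $u^*(t)=-\frac12\mathbb E[x_l(t)\mid y(0),\dots,y(t)]$, and

$$J-J^*=2\sum_{t<T}\mathbb E\big(u(t)-u^*(t)\big)^2.$$

Comparison with $u=0$ gives $0<J^*\le2$ for small $\varepsilon$.

Let $\bar y$ stack $y(0),\dots,y(l-1)$, and let $H\in\mathbb R^{pl}$ stack the $C_t$. Write $u^*(l-1)=-\frac12L_H^\varepsilon\bar y$. Any causal linear controller has $u(l-1)=-\frac12\hat L\bar y$ for some row $\hat L$. Since $\operatorname{Cov}\bar y\succeq I$,

$$J-J^*\ge\tfrac12|\hat L-L_H^\varepsilon|^2.$$

At $\varepsilon=0$, we have $x_l(l-1)=x_1(0)$ and $\bar y=Hx_1(0)+v$, and later outputs are pure noise. Thus $L_H^\varepsilon\to\mathcal F(H)$, and the divergences between data laws tend to $\frac N2|H-H'|^2$. Lemma A.3 applies with $D=pl\ge\frac12p\min\{n,T\}$. ∎

## References

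[1] A. A. Al Makdah and F. Pasqualetti. On the sample complexity of the linear quadratic Gaussian regulator. arXiv:2304.00381, 2023.

[2] A. Tsiamis, N. Matni, and G. J. Pappas. Sample complexity of Kalman filtering for unknown systems. *Learning for Dynamics and Control*, 2020.

[3] X. Zhang, B. Hu, and T. Başar. Learning the Kalman filter with fine-grained sample complexity. arXiv:2301.12624, 2023.

[4] P. Duan, T. Liu, Y. Xing, and K. H. Johansson. Robust data-driven Kalman filtering for unknown linear systems using maximum likelihood optimization. *Automatica*, 180:112474, 2025.

[5] L. Ye, A. Zhang, M. Chi, B. Du, and J. Hu. Online learning of Kalman filtering: From output to state estimation. arXiv:2603.27159, 2026.

[6] B. D. Lee, A. Tsiamis, N. Matni, M. Morari, and J. Lygeros. The fragility of learning LQG controllers. arXiv:2604.24442, 2026.

[7] S. Tu, R. Frostig, and M. Soltanolkotabi. Learning from many trajectories. arXiv:2203.17193, 2022.

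[8] R. K. A. Karlsson, M. Willbo, Z. Hussain, R. G. Krishnan, D. Sontag, and F. D. Johansson. Using time-series privileged information for provably efficient learning of prediction models. *AISTATS*, 2022.

[9] V. Krishnan and F. Pasqualetti. On direct vs indirect data-driven predictive control. arXiv:2103.14936, 2021.

[10] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 50(4), 2022.

[11] T. Kailath, A. H. Sayed, and B. Hassibi. *Linear Estimation*. Prentice Hall, 2000.

[12] M. Cwikel. Weak type estimates for singular values and the number of bound states of Schrödinger operators. *Annals of Mathematics*, 106, 1977.

[13] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer, 1986.

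[16] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6, 1955.
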